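# UNIVERSAL PORTFOLIOS WITH PARTIAL SIDE INFORMATION: EXACT DEGREES AND MINIMAX CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan (2004) bounded the ratio of the optimal wealth to the wealth of a beta-weighted two-stock universal portfolio by a multiple of $n^{\alpha_1+\alpha_2}$, when the side information always names the better stock. We allow $m$ stocks and $k$ states, each state confining the price-relative vector to an arbitrary given set. For every such market and all Dirichlet weights, we find the exact degree in $n$ of the worst-case ratio. For a fixed market known to the investor, we then find, up to a factor $1+o(1)$, the least worst-case ratio over weighted universal portfolios and the least over all strategies. The first constant is a Jeffreys-type integral. The second is the value of a sequential testing problem and can be strictly smaller. For finite markets we determine exactly when the two agree. In a three-stock example both are computed in closed form, and their quotient comes arbitrarily close to $2^k$.

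*AMS Subject Classification:* 91G10.

*Key words and phrases:* Universal portfolio, side information, efficient face, minimax ratio, asymptotic behaviour.

**1. Introduction and preliminaries.** With $m$ stocks and $k$ states, Cover and Ordentlich (1996) showed that the Dirichlet-weighted $(1/2,\dots,1/2)$ universal portfolio trails the optimal wealth by a factor $O(n^{k(m-1)/2})$ after $n$ days. Tan (2002) treated general Dirichlet weights. For unrestricted prices, Ordentlich and Cover (1998) found the minimax ratio by a reduction to horse races. Xie and Barron (2000) showed that in horse races, with or without side information, a modified Jeffreys weight attains the minimax ratio asymptotically.

Tan (2004, Theorem 1) considered the opposite extreme, a finite two-stock market in which the state names the better stock. If state $i$ occurs $\ell_i$ times, his bound on the ratio of wealths for the beta $(\alpha_1,\alpha_2)$ weight is

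$$\prod_{i=1}^{2}\prod_{N=0}^{\ell_i-1}\frac{\alpha_1+\alpha_2+N}{\alpha_i+N}=O(n^{\alpha_1+\alpha_2}).\tag{1}$$

We treat both extremes and every case between them. An informative state makes some portfolios dominated. The others form a union of faces of a polytope, and this union need not be convex. Theorem 1 reads off from these faces the exact degree that replaces $\alpha_1+\alpha_2$ in (1). Theorem 2 gives the best degree and constant, both among weighted universal portfolios and among all strategies. Theorem 3 decides, for finite markets, whether the two constants coincide.

The closest earlier results concern smooth families of probability distributions, for which the minimax constant is the Jeffreys integral (Rissanen (1996), Takeuchi and Barron (2024)). In our markets the corresponding integral governs the weighted portfolios, but the minimax constant can be smaller.

Let $B$ be the simplex of portfolios in $\mathbb R^m$, with vertices $e_1,\dots,e_m$. A *market* consists of nonempty sets $A_1,\dots,A_k\subseteq[0,\infty)^m\setminus\{0\}$. On day $t$ the investor sees a state $y_t$, chooses a portfolio using $y_t$ and the past, and then sees a *price-relative vector* $\mathbf x_t\in A_{y_t}$. The wealth obtained from one unit is $\hat S_n$. The *optimal wealth* is

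$$S_n^*=\prod_{y=1}^k\max_{b\in B}\prod_{t\le n:\,y_t=y}b\cdot\mathbf x_t .$$

The *weighted universal portfolio* with probability measures $\mu_1,\dots,\mu_k$ on $B$ is the strategy of Cover and Ordentlich (1996) whose wealth is

$$\hat S_n=\prod_{y=1}^k\int_B\prod_{t\le n:\,y_t=y}b\cdot\mathbf x_t\;d\mu_y(b).\tag{2}$$

Let $V_n$ be the infimum over all strategies of $\sup_{\mathbf x^n,y^n}S_n^*/\hat S_n$. Let $W_n$ be the infimum over weighted universal portfolios. In both cases the choice may depend on $n$ and on the market.

The remaining definitions, and all the lemmas, concern a single set $A$. A subscript $y$ will refer to $A=A_y$.

Let $L$ be the linear span of $A$, let $K$ be the convex cone generated by $A$, and let $\Pi$ be the orthogonal projection onto $L$. The wealth $S_n(b)=\prod_{t\le n}b\cdot\mathbf x_t$ depends only on $\Pi b$, so we also regard it as a function on the polytope $P=\Pi B$. Faces are nonempty, $P$ is a face of itself, and ri denotes relative interior. For a face $F$, put $I(F)=\{i:\Pi e_i\in F\}$ and let $T_F$ be the span of $F-F$.

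We call $F$ *efficient* if it is the set of maximizers over $P$ of $w\mapsto w\cdot z$ for some $z\in\operatorname{ri}K$. Let $r$ be the largest dimension of an efficient face, and let $\mathcal F$ be the set of efficient faces of dimension $r$. For $\alpha\in(0,\infty)^m$ define

$$\lambda(\alpha)=\max_{F\text{ efficient}}\Big(\frac{\dim F}{2}+\sum_{i\notin I(F)}\alpha_i\Big).\tag{3}$$

Let $\mathcal Q$ be the set of finitely supported nonnegative measures $q$ on $A$ for which $z(q)=\sum_{\mathbf x}q(\mathbf x)\mathbf x$ has all coordinates at most 1. Let $\mathcal Q_F$ consist of those $q\in\mathcal Q$ with $w\cdot z(q)=1$ for all $w\in F$. It is enough that this hold at one point of $\operatorname{ri}F$.

A *price system* of length $n$ is a measure $Q(\mathbf x^n)=\prod_tq_t(\mathbf x_t)$, where $q_t\in\mathcal Q$ may depend on $\mathbf x^{t-1}$. We write $Q[f]=\sum Q(\mathbf x^n)f(\mathbf x^n)$, and $Q=q^n$ if every $q_t$ equals $q$. Summing over one day at a time gives

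$$Q[\hat S_n]\le1\quad\text{for every strategy.}\tag{4}$$

For $w\in P$, let $\mathbb P_w$ be the law of the process which on day $t$ produces $\mathbf x$ with probability $q_t(\mathbf x)\,w\cdot\mathbf x$, and is killed with probability $1-w\cdot z(q_t)$. It survives and produces $\mathbf x^n$ with probability $Q(\mathbf x^n)S_n(w)$.

Let $F$ be efficient, $\dim F\ge1$, $w\in\operatorname{ri}F$ and $v\in T_F$. Since returns are nonnegative on $F$,

$$|v\cdot\mathbf x|\le\frac{|v|}{\operatorname{dist}(w,\partial F)}\;w\cdot\mathbf x\qquad(\mathbf x\in A).\tag{5}$$

In particular, if $w\cdot\mathbf x=0$, then $\mathbf x$ is orthogonal to all of $F$. With $0/0=0$, define

$$J_{q,w}(v)=\sum_{\mathbf x}q(\mathbf x)\frac{(v\cdot\mathbf x)^2}{w\cdot\mathbf x},\qquad D_F(w)=\sup_{q\in\mathcal Q_F}\det J_{q,w},\qquad d\nu_F=\sqrt{D_F(w)}\,dw .$$

Determinants and volumes are taken in orthonormal coordinates on $T_F$. The form $J_{q,w}$ is a Fisher information, and the supremum is the D-optimality criterion of experimental design (Kiefer and Wolfowitz (1960)). For a vertex $F$, let $\nu_F$ be the unit mass. Finally put

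$$M(\mathbf x^N)=\max_{F\in\mathcal F}\int S_N\,d\nu_F,\qquad \omega=\sum_{F\in\mathcal F}\nu_F(F),\qquad\kappa=\sup_{N\ge0}\ \sup_{Q\text{ of length }N}Q[M].\tag{6}$$

Thus $\kappa$ is the value of a testing problem. The unknown $w$ has the unnormalized prior $\sum_F\nu_F$. One chooses experiments $q_t$, and succeeds if the process survives and one then names the face containing $w$. By (4), $\max_F\nu_F(F)\le\kappa\le\omega$.

**2. Ratio of wealths for Dirichlet weights.** We begin with three lemmas.

**Lemma 1.** (i) *Every face of an efficient face is efficient.*

(ii) *For every $\mathbf x^n\in A^n$, the maximum of $S_n$ is attained on an efficient face.*

(iii) *For each efficient $F$ there is $q^F\in\mathcal Q_F$ whose support spans $L$, with $z_i(q^F)<1$ for $i\notin I(F)$.*

(iv) *If $r=0$, there is just one efficient face, and some stock $i$ has $x_i=\max_jx_j$ for all $\mathbf x\in A$.*

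*Proof.* Fix $\mathbf a_1,\dots,\mathbf a_h\in A$ spanning $L$.

(i) If $z\in\operatorname{ri}K$ exposes $F$ and $z'\in L$ exposes the face $G\subseteq F$ of $P$, then $z+\eta z'$ exposes $G$. It lies in $\operatorname{ri}K$ for small $\eta>0$.

(ii) Let $w_\eta$ maximize $\ln S_n(w)+\eta\sum_j\ln(w\cdot\mathbf a_j)$ on $P$. The gradient at $w_\eta$ is a positive combination of vectors of $A$ spanning $L$, so it lies in $\operatorname{ri}K$. Hence $w_\eta$ lies on an efficient face. So does any limit point as $\eta\to0$, and such a point maximizes $S_n$.

(iii) Let $z\in\operatorname{ri}K$ expose $F$, scaled so that $\max_iz_i=1$. For small $\eta>0$ we have $z-\eta\sum_j\mathbf a_j\in K$. This gives the required representation $z=z(q^F)$.

(iv) The connected set $\operatorname{ri}K$ is partitioned into the relatively open sets on which a given vertex is the unique maximizer. Hence one vertex $\Pi e_i$ is the maximizer throughout. The claim follows because $A$ lies in the closure of $\operatorname{ri}K$. ∎

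If $b^*$ maximizes $S_n$ on $B$, differentiation towards $e_i$ gives

$$\sum_{t\le n}\frac{x_{ti}}{b^*\cdot\mathbf x_t}\le n\qquad(1\le i\le m).\tag{7}$$

Also, if $v$ is supported within the support of $b\in B$, the Cauchy–Schwarz inequality gives

$$(v\cdot\mathbf x)^2\le(b\cdot\mathbf x)\sum_i v_i^2x_i/b_i.\tag{8}$$

The shrinkage in the next lemma is that of Blum and Kalai (1999).

**Lemma 2.** *Let $n\ge1$, let $b^*$ maximize $S_n$, and let $b'=(nb^*+b^0)/(n+1)$ with $b^0\in B$. Put $H'(v)=\sum_t(v\cdot\mathbf x_t/b'\cdot\mathbf x_t)^2$. For $v$ supported within the support of $b'$:*

(i) $H'(v)\le(n+1)\sum_iv_i^2/b_i'$;

(ii) *if $\sum_i v_i=0$ and $|v_i|\le b_i'/2$ for all $i$, then $\frac12[S_n(b'+v)+S_n(b'-v)]\ge e^{-1-H'(v)}S_n^*$.*

*Proof.* Since $b'\ge nb^*/(n+1)$, part (i) follows from (7) and (8), and $S_n(b')\ge S_n^*/e$. In (ii), the numbers $\xi_t=v\cdot\mathbf x_t/b'\cdot\mathbf x_t$ satisfy $|\xi_t|\le1/2$. The geometric mean of the two wealths is therefore $S_n(b')\prod_t(1-\xi_t^2)^{1/2}\ge S_n(b')e^{-H'(v)}$. ∎

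For $\theta>1$, call a closed cube $\Delta\subset\operatorname{ri}F$ of dimension $\dim F$ *$\theta$-small* if $w\cdot\mathbf x\le\theta\,w'\cdot\mathbf x$ for all $w,w'\in\Delta$ and $\mathbf x\in A$. By (5), all sufficiently small cubes in a compact subset of $\operatorname{ri}F$ are $\theta$-small. The next lemma is a version of the Laplace argument used for the lower bounds of Takeuchi and Barron (2024).

**Lemma 3.** *Let $F$ be efficient of dimension $d\ge1$, let $q\in\mathcal Q_F$, and let $\Delta$ be a $\theta$-small cube with centre $w_0$. Let $g(w)$ be a finite, possibly empty, product of factors $w\cdot\mathbf x$ with $\mathbf x\in A$. Then*

$$\liminf_{n\to\infty}\Big(\frac{2\pi}{n}\Big)^{d/2}q^n\big[\max_\Delta gS_n\big]\ge\theta^{-2d}\sqrt{\det J_{q,w_0}}\int_\Delta g\,dw.$$

*Proof.* We may assume that the determinant is positive. Let $E$ be the event that each $\mathbf x$ appears at least $\theta^{-2}nq(\mathbf x)\,w_0\cdot\mathbf x$ times. By the law of large numbers, $\mathbb P_w(E)\to1$ for each $w\in\Delta$.

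On $E$, either $gS_n$ vanishes identically on $\Delta$, or the Hessian of $-\ln(gS_n)$ is at least $\theta^{-4}nJ_{q,w_0}$ throughout $\Delta$. Expanding about the maximizer in $\Delta$ gives

$$\int_\Delta gS_n\,dw\le\Big(\frac{2\pi}{n}\Big)^{d/2}\frac{\theta^{2d}}{\sqrt{\det J_{q,w_0}}}\max_\Delta gS_n .$$

Sum over $E$ with respect to $q^n$. The left side becomes $\int_\Delta g(w)\mathbb P_w(E)\,dw$, which tends to $\int_\Delta g\,dw$. ∎

**Theorem 1.** *Consider any market, and let $\mu_y$ be the Dirichlet distribution with parameter $\alpha^{(y)}\in(0,\infty)^m$. Put $\lambda_y=\lambda_y(\alpha^{(y)})$, as in (3). There are constants $c,C>0$, depending only on the market and the parameters, such that for every $y^n$ in which state $y$ occurs $\ell_y$ times,*

$$c\prod_{y=1}^k(\ell_y+1)^{\lambda_y}\le\sup_{\mathbf x^n}\frac{S_n^*}{\hat S_n}\le C\prod_{y=1}^k(\ell_y+1)^{\lambda_y}.$$

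*In particular, the worst-case ratio has exact order $n^{\lambda_1+\dots+\lambda_k}$.*

*Proof.* By (2) it suffices to treat one state and $n\ge1$. Write $\alpha(I)=\sum_{i\in I}\alpha_i$.

(i) *Lower bound.* Let $F$ attain (3), and put $d=\dim F$, $a=\alpha(I(F)^c)$ and $q=q^F$. Since the support of $q$ spans $L$, the form $J_{q,w}$ is positive definite. Lemma 3 gives $q^n[S_n^*]\ge cn^{d/2}$ for large $n$, and this is immediate if $d=0$.

For some $\eta>0$ we have $b\cdot z(q)\le1-\eta\sum_{i\notin I(F)}b_i$. Unless it is empty, the last sum has the beta $(a,\alpha(I(F)))$ distribution. In either case

$$q^n[\hat S_n]=\int(b\cdot z(q))^n\,d\mu(b)\le Cn^{-a}.$$

Some sequence therefore has ratio at least $cn^{d/2+a}$. The remaining values of $n$ are covered because the ratio is at least 1.

(ii) *Upper bound.* By Lemma 1, a maximizer $w^*$ lies on an efficient face $F$, of dimension $d$ say. For a face $G$ let $\bar e_G$ be the uniform portfolio on $I(G)$, so that $\Pi\bar e_G\in\operatorname{ri}G$. Barycentric subdivision of $F$ gives faces $G_0\subset\dots\subset G_d=F$, with $\dim G_j=j$, and a convex combination $b^*$ of the $\bar e_{G_j}$ with $\Pi b^*=w^*$. Extend the chain to $G_{d'}=P$, where $d'=\dim P$, and write

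$$b'=\frac{nb^*+\bar e_P}{n+1}=\sum_{j=0}^{d'}a_j\bar e_{G_j},\qquad\tau_j=\sum_{l\ge j}a_l .$$

Then $1=\tau_0\ge\dots\ge\tau_{d'}\ge1/(n+1)$, and $\tau_j=1/(n+1)$ for $j>d$. Put $I_0=I(G_0)$ and $I_j=I(G_j)\setminus I(G_{j-1})$. For $i\in I_j$ we have $\tau_j/m\le b_i'\le\tau_j$.

Choose $i_j\in I_j$. The points $\Pi e_{i_0},\dots,\Pi e_{i_j}$ form an affine basis for $G_j$. So for each $i\in I_j\setminus\{i_j\}$ we can subtract from $e_i$ an affine combination of $e_{i_0},\dots,e_{i_j}$ to obtain a vector $f_i$ with $\Pi f_i=0$. The $f_i$ and the $e_{i_j}-e_{i_0}$, $j\ge1$, form a basis of $\{v:\sum_iv_i=0\}$. Only finitely many such bases can occur.

Let $Z$ be the parallelepiped of vectors $v=v'+v''$, where

$$v'=\sum_{j\ge1}s_j(e_{i_j}-e_{i_0}),\quad|s_j|\le\eta\sqrt{\frac{\tau_j}{n+1}};\qquad v''=\sum_is_i'f_i,\quad|s_i'|\le\eta\tau_j\ \ (i\in I_j\setminus\{i_j\}).$$

Here $|s_j|\le\eta\tau_j$, and a coordinate in $I_l$ receives contributions only from levels $j\ge l$. Hence, for a small $\eta$ depending only on $A$, we have $|v_i|\le b_i'/2$ on $Z$. By Lemma 2(i) we can also ensure $H'(v)=H'(v')\le1$ on $Z$.

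The Dirichlet density on $b'+Z$ is at least $c\prod_j\tau_j^{\alpha(I_j)-|I_j|}$. The volume of $Z$ is at least $c\prod_{j\ge1}\tau_j^{|I_j|-1}\sqrt{\tau_j/(n+1)}$. Since $Z=-Z$, Lemma 2(ii) gives

$$\frac{\hat S_n}{S_n^*}\ge c\prod_{j=1}^{d'}\frac{\tau_j^{\alpha(I_j)}}{\sqrt{(n+1)\tau_j}} .$$

The logarithm of the product is affine in $(\ln\tau_1,\dots,\ln\tau_d)$, which lies in a simplex. At a vertex of this simplex, for some $0\le l\le d$, we have $\tau_j=1$ for $j\le l$ and $\tau_j=1/(n+1)$ for $j>l$. There the product equals $(n+1)^{-l/2-\alpha(I(G_l)^c)}$. This is at least $(n+1)^{-\lambda}$, because $G_l$ is efficient by Lemma 1(i). ∎

**Remark 1.** Let $m=2$, and use the beta $(\alpha_1,\alpha_2)$ weight $\mu$. A state that allows both $x_1>x_2$ and $x_1<x_2$ has $\lambda=\max(1/2,\alpha_1,\alpha_2)$. A state in which $x_1\ge x_2$ always holds, and not always with equality, has $\lambda=\alpha_2$. With the symmetric statement, this recovers the degree in (1).

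In the setting of (1) the constant is also explicit. Put $\delta_1=\sup_{A_1}(1-x_2/x_1)$ and $\delta_2=\sup_{A_2}(1-x_1/x_2)$. Dividing each factor in (2) by $\max(x_{t1},x_{t2})$ shows that

$$\sup_{\mathbf x^n}\frac{S_n^*}{\hat S_n}=\Big[\int(1-\delta_1b_2)^{\ell_1}d\mu\int(1-\delta_2b_1)^{\ell_2}d\mu\Big]^{-1}.$$

This is at most the product in (1), which is the case $\delta_1=\delta_2=1$.

**3. Minimax ratio of wealths.** In this section $c_m$ and $C_m$ denote positive constants depending only on $m$.

**Lemma 4.** *If $F$ is efficient of dimension $d\ge1$, then $D_F$ is positive, finite and log-convex, hence continuous, on $\operatorname{ri}F$. Moreover $\nu_F(F)\le C_m$.*

*Proof.* Positivity follows by taking $q=q^F$, and finiteness follows from (5). By the Cauchy–Binet formula, $\det J_{q,w}$ is a nonnegative combination of products of factors $1/(w\cdot\mathbf x)$. These products are log-convex, and sums and suprema preserve log-convexity.

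The face $F$ is covered by at most $2^m$ simplices of dimension $d$ with vertices among the $\Pi e_i$. In barycentric coordinates $b$ on one of them, (8) gives $J_{q,w}(v)\le\sum_i v_i^2/b_i$. The latter form has determinant $1/\prod_i b_i$, and $\int\prod_i b_i^{-1/2}\,db\le C_m$. ∎

Let $0<\beta\le1/2$. For $i\in I\subseteq\{1,\dots,m\}$, consider the Dirichlet distribution on portfolios supported in $I$, with parameter $\beta$ at $i$ and $1/2$ elsewhere. It is a point mass if $|I|=1$. Let $\rho_\beta$ be the average of these distributions over all pairs $(I,i)$. The idea of adding a small weight concentrated towards the boundary comes from Xie and Barron (2000).

**Lemma 5.** *If $r\ge1$ and $n\ge1$, then for every $\mathbf x^n\in A^n$,*

$$S_n^*\le\Big(\frac n{2\pi}\Big)^{r/2}M(\mathbf x^n)+\frac{C_m}{\beta}\,n^{(r-1)/2+\beta}\int_BS_n\,d\rho_\beta .$$

*Proof.* By Lemma 1, some maximizer $w^*$ lies in $\operatorname{ri}F$ with $F$ efficient. By Carathéodory's theorem, $w^*=\Pi b^*$, where $b^*$ has support $I\subseteq I(F)$ and the $\Pi e_i$, $i\in I$, are affinely independent. Put $d=|I|-1\le r$. If $d=0$, the point masses in $\rho_\beta$ suffice. Otherwise let $T=\{v\in\mathbb R^I:\sum_i v_i=0\}$ and

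$$H(v)=\sum_t\Big(\frac{v\cdot\mathbf x_t}{b^*\cdot\mathbf x_t}\Big)^2,\qquad R^2=\min\Big\{H(v):v\in T,\ \max_{j\in I}|v_j|/b_j^*=1\Big\},$$

with $R\ge0$. Clearly $R^2\le n$. We shall prove

$$\int S_n\,d\rho_\beta\ge c_m\beta\,n^{-(d-1)/2-\beta}\frac{S_n^*}{1+R},\tag{9}$$

and, when $d=r$,

$$\Big(\frac n{2\pi}\Big)^{r/2}\int S_n\,d\nu_F\ge\Big(1-\frac{C_m}{1+R}\Big)S_n^*.\tag{10}$$

If $d<r$, the lemma follows from (9) and $1+R\le2\sqrt n$. If $d=r$, then $F\in\mathcal F$, and it follows from (9) and (10).

(i) *Proof of* (9). Use Lemma 2 with $b^0$ uniform on $I$. Then $b_j'\ge b_j^*/2$ and $b_j'\ge1/(m(n+1))$ for $j\in I$, and $H'\le4H$. The symmetric convex set

$$Z=\{v\in T:\ H'(v)\le1,\ |v_j|\le b_j'/2\text{ for all }j\in I\}$$

contains every $v\in T$ with $\sum_j v_j^2/b_j'\le1/(4m(n+1))$.

Let $v$ attain $R^2$, with $|v_i|=b_i^*$. We claim that $Z$ contains a vector whose $i$th coordinate is at least $c_mb_i'/(1+R)$. If $b_i^*\ge1/n$, then $b_i'\le2b_i^*$, and we take $\pm v/(4+4R)$. Otherwise $b_i'\le2/(n+1)$, and we take $(e_i-e_j)/(4m(n+1))$ for any $j\in I\setminus\{i\}$.

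Let $j_0$ maximize $b_j'$ over $I\setminus\{i\}$. Then $Z$ also contains $c_m\sqrt{b_j'/n}\,(e_j-e_{j_0})$ for $j\in I\setminus\{i,j_0\}$. Taking the convex hull of all these vectors and their negatives, we get

$$\operatorname{vol}Z\ge\frac{c_mb_i'}{1+R}\prod_{j\in I\setminus\{i,j_0\}}\sqrt{b_j'/n}.$$

On $b'+Z$ the component $(I,i)$ of $\rho_\beta$ has density at least $c_m\beta(b_i')^{\beta-1}\prod_{j\in I\setminus\{i\}}(b_j')^{-1/2}$. Since $(b_i')^\beta\ge c_mn^{-\beta}$, Lemma 2(ii) gives (9).

(ii) *Proof of* (10). We may assume $R>0$, so that $H$ is positive definite. Identify $T$ with $T_F$ through $\Pi$. Let $q$ place mass $1/(n\,b^*\cdot\mathbf x_t)$ at $\mathbf x_t$ for each $t$. By (7), $q\in\mathcal Q$. Since $w^*\cdot z(q)=1$, we have $q\in\mathcal Q_F$. Also $H=nJ_{q,w^*}$, so $\det H\le n^rD_F(w^*)$.

Suppose $H(v)<R^2$. Then $|v_j|\le b_j^*\sqrt{H(v)}/R$ for all $j$. Hence $w^*\pm v\in\operatorname{ri}F$, and $\xi_t=v\cdot\mathbf x_t/b^*\cdot\mathbf x_t$ satisfies $\xi_t^2\le H(v)/R^2$. Concavity of $s\mapsto\ln(1-s)$ gives

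$$\prod_t(1-\xi_t^2)\ge(1-H(v)/R^2)^{R^2}.$$

Pair $v$ with $-v$, and use the arithmetic–geometric mean inequality and the log-convexity of $D_F$. With $a=R^2/2$, the left side of (10) is at least

$$\frac{S_n^*}{(2\pi)^{r/2}}\int_{u\in\mathbb R^r,\,|u|<R}\Big(1-\frac{|u|^2}{R^2}\Big)^{a}du=S_n^*\,\frac{a^{r/2}\,\Gamma(a+1)}{\Gamma(a+1+r/2)}\ge S_n^*\Big(\frac{R^2}{R^2+r+2}\Big)^{r/2}.$$

The last step uses $(\ln\Gamma)'(s)\le\ln s$. This implies (10). ∎

For $q\in\mathcal Q$, let $p(w)$ be the vector with entries $q(\mathbf x)\,w\cdot\mathbf x$, indexed by the support of $q$. Let $\hat p$ be the vector of relative frequencies in $\mathbf x^N$. Treating killing as one more outcome, Chebyshev's inequality gives

$$q^N\big[S_N(w)\,\mathbf 1\{|\hat p-p(w)|\ge\delta\}\big]\le\frac1{N\delta^2}\qquad(w\in P).\tag{11}$$

The next proof first estimates $w$ and then chooses the experiment, in the manner of Chernoff (1959).

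**Lemma 6.** *Let $r\ge1$ and $F\in\mathcal F$. Let $h\ge0$ be continuous on $F$, let $O\supseteq\operatorname{ri}F$ be open in $P$, and let $\varepsilon>0$. For all large $n$ there is a price system $Q$ of length $n$ with*

$$Q\big[\max_FhS_n\big]\ge\Big(\frac n{2\pi}\Big)^{r/2}\Big(\int h\,d\nu_F-\varepsilon\Big),\qquad Q[S_n(w)]\le\varepsilon\quad(w\in P\setminus O).$$

*Proof.* By Lemma 4 we can approximate the integral by a Riemann sum. Thus we can choose $\theta>1$, finitely many disjoint $\theta$-small cubes $\Delta_j$ with centres $w_j$, and $q_j\in\mathcal Q_F$, such that

$$\Sigma=\theta^{-2r}\sum_j\big(\min_{\Delta_j}h\big)\operatorname{vol}(\Delta_j)\sqrt{\det J_{q_j,w_j}}>\int h\,d\nu_F-\varepsilon .$$

The map $p$ associated with $q^F$ is injective on $L$. So the compact sets $p(\Delta_j)$ and $p(P\setminus O)$ are at mutual distances at least $2\delta$, for some $\delta>0$.

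Use $q^F$ for the first $N$ days. The events $E_j=\{\operatorname{dist}(\hat p,p(\Delta_j))<\delta\}$ are disjoint. On $E_j$ use $q_j$ on all later days, and outside $\bigcup_j E_j$ use the zero measure. By (11), $Q[S_n(w)]\le1/(N\delta^2)$ for $w\notin O$ and $n>N$. Also $\mathbb P_w(E_j)\ge1-1/(N\delta^2)$ for $w\in\Delta_j$.

Apply Lemma 3 after each of the finitely many possible $\mathbf x^N\in E_j$, with $g=S_N$, and sum. This gives

$$\liminf_{n\to\infty}(2\pi/n)^{r/2}\,Q\big[\max_FhS_n\big]\ge\big(1-1/(N\delta^2)\big)\Sigma .$$

A sufficiently large fixed $N$ gives both assertions. ∎

The last lemma is an instance of superhedging duality under constraints (see Föllmer and Kramkov (1997)). We include a direct proof.

**Lemma 7.** *There is a strategy with $\kappa\hat S_n\ge M(\mathbf x^n)$ for all $n\ge0$ and $\mathbf x^n\in A^n$.*

*Proof.* Let $U(\mathbf x^n)$ be the supremum of $Q[M(\mathbf x^n,\cdot)]$ over price systems of all lengths for the later days. Then $M\le U<\infty$ and $U(\emptyset)=\kappa$.

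A price system can be lengthened without decreasing $Q[M]$: append $q^F$ for the face $F$ that attains $M$. So finitely many nearly optimal continuations can be given a common length, and

$$\sum_{\mathbf x}q(\mathbf x)U(\mathbf x^n,\mathbf x)\le U(\mathbf x^n)\qquad(q\in\mathcal Q).$$

By linear programming duality, for each finite subset of $A$ there is $b\in B$ with $U(\mathbf x^n)\,b\cdot\mathbf x\ge U(\mathbf x^n,\mathbf x)$ on that subset. By compactness of $B$, one $b$ serves for all of $A$. Using it on day $n+1$ gives $\kappa\hat S_n\ge U(\mathbf x^n)$ by induction. ∎

Put $\bar r=r_1+\dots+r_k$. If $\bar r=0$, as in the setting of (1), then $V_n=W_n=1$ by Lemma 1(iv). Otherwise define

$$\Phi_n=\prod_{y:\,r_y>0}\Big(\frac{n\,r_y}{2\pi\bar r}\Big)^{r_y/2}.$$

**Theorem 2.** *Consider any market with $\bar r\ge1$, and let $\kappa_y$ and $\omega_y$ be given by (6).*

(i) *There is a constant $C$, depending only on $m$ and $k$, such that for all $n\ge1$,*

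$$V_n\le\Phi_n\prod_y\kappa_y+Cn^{(\bar r-1)/2}(2+\ln n),\qquad W_n\le\Phi_n\prod_y\omega_y+Cn^{(\bar r-1)/2}(2+\ln n).$$

(ii) *Both leading terms are exact: with the market fixed,*

$$\lim_{n\to\infty}\frac{V_n}{\Phi_n}=\prod_y\kappa_y,\qquad\lim_{n\to\infty}\frac{W_n}{\Phi_n}=\prod_y\omega_y .$$

*Proof.* (i) We run a separate strategy on the days of each state. If $r_y=0$, hold the stock given by Lemma 1(iv). This state contributes the factor $1=\kappa_y=\omega_y$, and we omit it from the products below.

Put $\beta=1/(2+\ln n)$, so that $n^\beta\le e$, and put $\gamma=\prod_y(r_y/\bar r)^{r_y/2}\le1$. For a state with $r=r_y\ge1$ and for $0\le\ell\le n$, Lemma 5 gives

$$S_\ell^*\le(\ell/2\pi)^{r/2}M(\mathbf x^\ell)+h_y\int S_\ell\,d\rho_\beta,\qquad h_y=C_mn^{(r-1)/2}(2+\ln n)\ge1.$$

Divide the capital between the strategy of Lemma 7 and the $\rho_\beta$-weighted portfolio in the proportion $(n/2\pi)^{r/2}\kappa_y$ to $h_y/\gamma$. Let $Z_y$ be the sum of these two numbers. Then

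$$S_\ell^*/\hat S_\ell\le Z_y\max\{(\ell/n)^{r/2},\gamma\}.$$

If $\sum_y\ell_y\le n$, then $\prod_y(\ell_y/n)^{r_y/2}\le\gamma$ by the weighted arithmetic–geometric mean inequality. Each of the maxima is at most 1, so their product is also at most $\gamma$ when one of them equals $\gamma$. Hence $V_n\le\gamma\prod_yZ_y$. Expanding the product and using $\kappa_y\le\omega_y\le C_m$ gives the first bound.

For the second bound, replace $\kappa_y$ by $\omega_y$. In place of the strategy of Lemma 7, use the portfolio with weight $\omega_y^{-1}\sum_F\nu_F$, lifted to $B$ by a piecewise affine right inverse of $\Pi$. The resulting strategy has the form (2).

(ii) First consider one state with $r\ge1$. Choose a price system $Q_0$, of length $N$ say, with $Q_0[M]>\kappa-\varepsilon$. After each $\mathbf x^N$ in its finite support, continue as in Lemma 6, with $h=S_N$ and with the face attaining $M(\mathbf x^N)$. Since $\varepsilon$ is arbitrary, we obtain price systems of length $n$ with

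$$Q[S_n^*]\ge(\kappa-o(1))(n/2\pi)^{r/2}.\tag{12}$$

Next, for $F\in\mathcal F$ let $O_F$ be the set of points of $P$ strictly closer to $F$ than to every other member of $\mathcal F$. These open sets are disjoint, and $O_F\supseteq\operatorname{ri}F$. Take $Q_F$ from Lemma 6 with $h=1$ and $O=O_F$. By (4), $\sum_FQ_F[S_n(w)]\le1+|\mathcal F|\varepsilon$ for every $w\in P$. So for all large $n$, every weighted portfolio satisfies

$$\sup_{\mathbf x^n}\frac{S_n^*}{\hat S_n}\ge\frac{\sum_FQ_F[S_n^*]}{1+|\mathcal F|\varepsilon}\ge\frac{\omega-|\mathcal F|\varepsilon}{1+|\mathcal F|\varepsilon}\Big(\frac n{2\pi}\Big)^{r/2}.\tag{13}$$

With $k$ states, present those with $r_y>0$ in consecutive blocks of lengths $\ell_y\sim nr_y/\bar r$. Multiplying (13) over the blocks gives the lower bound for $W_n$. The concatenation $Q$ of the price systems in (12) satisfies (4), so $V_n\ge Q[S_n^*]$. The right side factors over the blocks, which gives the lower bound for $V_n$. Part (i) supplies the matching upper bounds. ∎

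It remains to decide when $\kappa=\omega$. For $\mathcal G\subseteq\mathcal F$, put $\mathcal Q_{\mathcal G}=\bigcap_{F\in\mathcal G}\mathcal Q_F$, and let $A_{\mathcal G}$ be the union of the supports of its members. Call $\mathcal G$ *inseparable* if $|\mathcal G|\ge2$ and there are points $w_F\in\operatorname{ri}F$, $F\in\mathcal G$, that all have the same return on each $\mathbf x\in A_{\mathcal G}$. In particular, $\mathcal G$ is inseparable if $\mathcal Q_{\mathcal G}$ is empty.

**Theorem 3.** *If $A$ is finite, then $\kappa=\omega$ if and only if there is no inseparable family. Hence, when all $A_y$ are finite, $W_n/V_n\to1$ if no state has an inseparable family, and otherwise $W_n/V_n$ tends to a limit greater than 1.*

*Proof.* (i) Suppose that there is no inseparable family. We show by induction on $|\mathcal G|$ that any finite measures $\sigma_F$ on $\operatorname{ri}F$, $F\in\mathcal G$, satisfy

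$$\sup_{N,Q}Q\Big[\max_{F\in\mathcal G}\int S_N\,d\sigma_F\Big]=\sum_{F\in\mathcal G}\sigma_F(F).$$

The inequality "$\le$" follows from (4), and the case $|\mathcal G|=1$ is trivial.

If $|\mathcal G|\ge2$, then $\mathcal Q_{\mathcal G}$ is nonempty, and averaging gives $q\in\mathcal Q_{\mathcal G}$ with support $A_{\mathcal G}$. Choose compact sets $\Delta_F\subset\operatorname{ri}F$ with $\sigma_F(F\setminus\Delta_F)<\varepsilon$. The sets $p(\Delta_F)$ have no common point. So for some $\delta>0$, no point is within $\delta$ of all of them.

Use $q$ for $N$ days, which preserves the total mass. Then discard a face $F$ with $\operatorname{dist}(\hat p,p(\Delta_F))\ge\delta$. By (11), the total mass discarded is at most $\sum_F(\varepsilon+\sigma_F(F)/(N\delta^2))$. After each $\mathbf x^N$, apply the induction hypothesis to the remaining measures $S_N\,d\sigma_F$, and equalize the lengths as in Lemma 7. Letting $N\to\infty$ and $\varepsilon\to0$ completes the induction.

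(ii) Suppose that $\mathcal G$ is inseparable. Let $\Pi_0$ be the orthogonal projection onto the span $L_0$ of $A_{\mathcal G}$.

We first show that $\Pi_0T_F$ is the same for all $F\in\mathcal G$. This is trivial if $A_{\mathcal G}$ is empty. Otherwise take $q\in\mathcal Q_{\mathcal G}$ with support $A_{\mathcal G}$. The face $G$ exposed by $z(q)$ contains every $F\in\mathcal G$. Suppose that $\Pi_0T_F\ne\Pi_0T_G$. Then for some $z'\in L_0$, the function $w\cdot z'$ is constant on $F$ and larger at some vertex of $G$. Increase $s$ from 0 until the set $F'$ of maximizers over $G$ of $w\cdot(z(q^F)+sz')$ first strictly contains $F$. For small $\eta>0$, the vector

$$\big(z(q)+\eta sz'\big)+\eta z(q^F)\in K+\operatorname{ri}K\subseteq\operatorname{ri}K$$

exposes $F'$ in $P$. So $F'$ is efficient of dimension greater than $r$, a contradiction.

Choose compact neighbourhoods $\Delta_F\subset\operatorname{ri}F$ of the points in the definition of inseparability. The sets $\Pi_0\Delta_F$ are now neighbourhoods of one point in one affine space. Since $D_F>0$, there is a nonzero measure $\sigma$ dominated by the image under $\Pi_0$ of each $\nu_F|_{\Delta_F}$.

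There is a constant $C$ such that, for all $q\in\mathcal Q$ and $w_F\in\Delta_F$,

$$\sum_{F\in\mathcal G}\sum_{\mathbf x\notin A_{\mathcal G}}q(\mathbf x)\,w_F\cdot\mathbf x\le C\sum_{F\in\mathcal G}\big(1-w_F\cdot z(q)\big).\tag{14}$$

Indeed, both sides are affine in $q$, and $\mathcal Q$ is a polytope because $A$ is finite. At a vertex in $\mathcal Q_{\mathcal G}$ both sides vanish. At any other vertex the sum on the right is bounded away from zero, by compactness.

Fix a price system $Q$ of length $N$, and after $N$ days name a face attaining $M$. Let $f_F(w)$ be the $\mathbb P_w$-probability of surviving and naming $F$. Then

$$\omega-Q[M]=\sum_{F\in\mathcal F}\int(1-f_F)\,d\nu_F.\tag{15}$$

Let the points $w_F\in\Delta_F$, $F\in\mathcal G$, have a common image under $\Pi_0$. The laws $\mathbb P_{w_F}$ then agree on histories that stay in $A_{\mathcal G}$. Let $\zeta$ be the sum over $F\in\mathcal G$ of the $\mathbb P_{w_F}$-probabilities of being killed before leaving $A_{\mathcal G}$. Multiply (14) by the common probability of each such history, and sum. This shows that the probabilities of producing a vector outside $A_{\mathcal G}$ add up to at most $C\zeta$.

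Sequences in $A_{\mathcal G}^N$ contribute at most 1 in total to $\sum_{F\in\mathcal G} f_F(w_F)$, since only one face is named on each. As $|\mathcal G|\ge2$, it follows that

$$\sum_{F\in\mathcal G}\big(1-f_F(w_F)\big)\ge\max(\zeta,\,1-C\zeta)\ge\frac1{1+C}.$$

Minimize each term over its fibre of $\Pi_0$ in $\Delta_F$, and integrate with respect to $\sigma$. By (15), $\omega-Q[M]\ge\sigma(L_0)/(1+C)$. This positive number does not depend on $N$ or $Q$, so $\kappa<\omega$.

The assertion about $W_n/V_n$ follows from Theorem 2. ∎

The gap already occurs in the horse race with a track take and cash, considered by Kelly (1956).

**Remark 2.** Let $0<s<1$ and $A=\{(1+s,0,1),\,(0,1+s,1)\}$. Then $r=1$ and

$$\omega=4\arctan\sqrt s,\qquad\kappa=4\arctan\sqrt s-\frac{1-s}{\sqrt s}\ln\frac{1+s}{1-s}.\tag{16}$$

If every $A_y$ equals $A$, then $W_n/V_n\to(\omega/\kappa)^k$. This limit tends to $2^k$ as $s\to0$.

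*Proof.* Here $z(q)=((1+s)q_1,(1+s)q_2,q_1+q_2)$. So $\mathcal F$ consists of the two edges with $I(F)=\{1,3\}$ and $I(F)=\{2,3\}$. For the first, $\mathcal Q_F$ has the single member $(1,s)/(1+s)$, and the second is symmetric. The portfolio $(u,0,1-u)$ has returns $f=1+su$ and $g=1-u$. These satisfy $f+sg=1+s$, and $fg<1$ for $0<u<1$. On either edge the measure $\nu_F$ is $d\nu=\sqrt{s/(fg)}\,du$.

If the more frequent vector has occurred $i$ times and the other $j$ times, then $M=\int f^ig^j\,d\nu$. For fixed $u\in(0,1)$ put

$$\zeta=\frac{sg}f,\qquad\chi=\frac{su}{1-sg},\qquad U(i,j)=f^ig^j(1+\chi\zeta^{i-j}).$$

Substitution shows that $U(i+1,i)=U(i,i)$, and that $U(i+1,j)+sU(i,j+1)=(1+s)U(i,j)$ for $i>j$. For $i>j$ we also have $U(i+1,j)\ge U(i,j+1)$, because

$$\chi\zeta^{i-j-1}g\,(1-s^2g/f)\le\chi g(1-s^2g^2)=sug(1+sg)\le(1+s)u=f-g.$$

Every $q\in\mathcal Q$ has $q_1+q_2\le1$ and $q_1,q_2\le1/(1+s)$. Hence $Q[U]\le U(0,0)=1+\chi$ for every price system. Equality holds, for all $u$ at once, if each day we put mass $1/(1+s)$ on a most frequent vector and $s/(1+s)$ on the other.

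After $N$ days, $0\le U-f^ig^j\le\chi(fg)^{N/2}$, and $Q[1]\le1$. By dominated convergence,

$$\kappa=\int(1+\chi)\,d\nu=\int\Big(2-\frac{1-s}{1-sg}\Big)d\nu .$$

Substitute $sg=(1+s)\sin^2\phi$, where $0\le\phi\le\arctan\sqrt s$. Then $d\nu=2\,d\phi$ and $1-sg=\cos^2\phi-s\sin^2\phi$, and integration gives (16). ∎

**Further Comments.** (i) For unrestricted prices, $\mathcal F=\{B\}$ and $\kappa=\omega=\pi^{m/2}/\Gamma(m/2)$. Theorem 2(ii) then reduces to the asymptotic formula of Ordentlich and Cover (1998) and Xie and Barron (2000).

(ii) The upper bounds in Theorem 2(i) are uniform over all markets. The lower bounds in Theorem 2(ii) are proved for a fixed market, without a rate of convergence. No claim is made about the cost of computing the strategy of Lemma 7.
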